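\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\title{Every smooth and decaying activation function needs many neurons for universal approximation in $L_p(\R)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small Probst and Schneider showed that one-hidden layer networks with any nonzero activation $f\in L_2(\R)$ are dense in $L_2(\R)$. We ask whether the number of neurons can stay bounded, with no restriction on the weights. Let $1<p<\infty$. We prove that if $x^if^{(j)}\in L_p(\R)$ for all $i,j\le 2N^4$, then the networks with $N$ neurons are nowhere dense in $L_p(\R)$. In particular, no Schwartz activation is universal at any fixed width. An analogous bound holds for affine copies of a function on $\R^n$. Examples on $\R$ show that neither smoothness nor decay can be dropped, and that some compactly supported activation with $k$ derivatives in $L_p$ is universal with at most $k/2+41$ neurons. The exact order of growth in $k$ remains open.\\
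\noindent{\em Key Words:} Neural networks, universal approximation, lower bounds, affine group, Weyl algebra.\\
{\em MSC2020 Math Subject Classifications:} Primary: 41A30, 68T07; Secondary: 41A46, 46E30, 16S32.}
\end{abstract}

\section{Introduction and main results}

This paper concerns the number of neurons that universal approximation on the whole real line requires. Throughout, functions are real-valued and $1<p<\infty$.

The classical theorems \cite{cybenko,hornik} let the number of neurons grow with the accuracy. So does the theorem of Probst and Schneider \cite{PS}: for every nonzero $f\in L_2(\R)$ the union of the sets
\[
\Sigma_N(f):=\Big\{\sum_{j=1}^N\lambda_jf(\alpha_jx-\theta_j):\ \lambda_j,\theta_j\in\R,\ \alpha_j\in\R\setminus\{0\}\Big\}
\]
is dense in $L_2(\R)$. They note that the same holds in $L_p(\R)$ by a result of Aleksandrov. Since every nonzero $f$ is already covered, it is natural to try to improve the conclusion by stopping at a finite $N$. Let $w(f)$ be the least $N$ for which $\Sigma_N(f)$ is dense in $L_p(\R)$, with $w(f)=\infty$ if there is none.

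On a bounded interval, regularity of the activation is no obstacle to this. Maiorov and Pinkus \cite{MP} found an analytic activation for which three neurons suffice, and Guliyev and Ismailov \cite{GI} a smooth one for which one neuron suffices. Their device even works in the Schwartz class: if the functions $g_j\in C_c^\infty(0,1)$ are dense in $L_p(0,1)$ and $\varepsilon_j>0$ tends to zero fast enough, then single neurons with activation $\sum_j\varepsilon_jg_j(x-j)$ are dense in $L_p(0,1)$.

Our main result is that on the whole line, regularity is always an obstacle. We measure it in the Banach spaces
\[
X^k=X^k(\R^n):=\{f:\ x^\gamma\partial^\beta f\in L_p(\R^n)\text{ for all }|\gamma|,|\beta|\le k\}.
\]
The space $X^k$ contains all compactly supported functions in $W^{k,p}$, and $\bigcap_kX^k$ is the Schwartz class.

\begin{thm}[{\bf Lower bound for the number of neurons}]\label{thm:NN}
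Let $f\in X^k(\R)$ with $k\ge 2N^4$. Then $\Sigma_N(f)$ is nowhere dense in $L_p(\R)$, and every function in its closure has a representative that is continuous outside a finite set. In particular,
\[
w(f)>(k/2)^{1/4}\quad\text{for every } k\ge 0 \text{ and every }f\in X^k(\R),
\]
and $w(f)=\infty$ for every Schwartz function $f$.
\end{thm}

Thus one target, such as the indicator function of $\bigcup_{j\ge0}[2^{-2j-1},2^{-2j}]$, defeats all these activations at once. The theorem comes from a statement about affine copies of a function of $n$ variables. For $f\in L_p(\R^n)$ let $\Sigma_N(f)$ be the set of sums $\sum_{j=1}^N\lambda_j\,f\circ A_j$ with invertible affine maps $A_j$.

\begin{thm}[{\bf Limits of $N$ affine copies in $L_p(\R^n)$}]\label{thm:main}
Let $f\in X^k(\R^n)$ with $k\ge 2nN^4$. Then every $h\in\overline{\Sigma_N(f)}$ satisfies, in the sense of distributions, an equation
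\begin{equation}\label{eq:main}
Qh=\sum_{j=1}^NQ_j(f\circ A_j),
\end{equation}
where the $A_j$ are invertible affine maps, $Q,Q_1,\dots,Q_N$ are linear differential operators with polynomial coefficients, and $Q\ne0$. Moreover, $\Sigma_N(f)$ is nowhere dense in $L_p(\R^n)$.
\end{thm}

The following examples limit how far Theorem \ref{thm:NN} can be strengthened.

\begin{thm}[{\bf Examples in $L_p(\R)$}]\label{thm:ex}\
\begin{enumerate}[(i)]
\item For every $k\ge0$ there is a compactly supported $f\in X^k(\R)$ with $w(f)\le\min\{k+2,\lfloor k/2\rfloor+41\}$.
\item There is an $f\in\bigcap_kW^{k,p}(\R)$ with $w(f)\le2$.
\item For every compact set $\mathcal K\subset L_p(\R)$ and all numbers $\varepsilon_N>0$ there is an $f\in C_c^\infty(\R)$ such that $\sup_{h\in\mathcal K}\dist(h,\Sigma_N(f))<\varepsilon_N$ for all $N\ge2$.
\end{enumerate}
\end{thm}

By (i) with $k=0$ and by (ii), two neurons can suffice if either smoothness or decay is given up. By (iii), the Schwartz case admits no lower bound on the rate of convergence that holds for all activations. The least value of $w$ on $X^k(\R)$ lies between $(k/2)^{1/4}$ and $k/2+41$; we have not determined its exact order.

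The main difficulty in Theorem \ref{thm:main} is that it covers \emph{every} $f\in X^k$. When $N$ neurons collide and their coefficients blow up, one expects to see derivatives of $f$ of order at most $N-1$. However, $f$ may satisfy functional-differential equations that cancel the leading terms, and then higher derivatives appear. This really matters: the bound $k+2$ in (i) comes from finite differences, and the better bound $\lfloor k/2\rfloor+41$ exploits such an equation. We show that the effect of all such equations is bounded by a polynomial in $N$.

The closest lower bounds that we know restrict the activation to a special class, restrict the weights, or use ridge structure. Fixed-size networks are not universal for rational or spline activations \cite{almira} or for Pfaffian ones \cite{yarotsky}. Lipschitz activations with bounds on the parameters are treated in \cite{PW}. For ridge networks in dimension at least two see \cite{almira} and the recent paper \cite{CWW}, which also finds the least size of a universal network on a cube. Derivatives of the activation as limits of networks appear in \cite{PRV}. Several of our tools are borrowed. Grouping neurons into clusters follows the idea of profile decompositions \cite{gerard}. The dimension counts for differential operators are familiar from the theory of holonomic functions \cite{zeilberger}, and Step 2 of Lemma \ref{lem:key} is a noncommutative form of the Wronskian method \cite{VP}. The category argument behind the examples goes back to the universal difference quotients of Marcinkiewicz \cite{marc}.

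\section{Limits of affine copies in $L_p(\R^n)$}

In this section we prove Theorem \ref{thm:main}. Let $\W$ be the algebra of differential operators on $\R^n$ with real polynomial coefficients. Let $\W_m$ be the span of the $x^\gamma\partial^\beta$ with $|\gamma|,|\beta|\le m$, and let $\|Q\|$ be the Euclidean norm of the coefficients of $Q$ in this basis. Then
\[
\W_l\W_m\subseteq\W_{l+m},\qquad d_m:=\dim\W_m=\binom{m+n}{n}^2,
\]
and the elements of $\W_m$ map $X^{l+m}$ boundedly into $X^l$. We use three classical results.

\begin{thm}\label{thm:tools}\
\begin{enumerate}[(a)]
\item The algebra $\W$ has no zero divisors and has a skew field of fractions $\F$. Finitely many elements of $\F$ can be moved into $\W$ by left multiplication with one nonzero element of $\W$.
\item (Curve selection.) If $z_0$ lies in the closure of a semialgebraic set $Z\subseteq\R^d$, there is a real-analytic arc $z(t)$, $|t|<\varepsilon$, with $z(0)=z_0$ and $z(t)\in Z$ for $0<t<\varepsilon$.
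\item (Kergin interpolation.) Let $y_0,\dots,y_K\in\R^n$ and $F\in C^\infty(\R^n)$. Let $\Delta_i$ be the simplex $\{s_0+\dots+s_i=1,\ s_l\ge0\}$ with uniform measure of mass $1/i!$. The polynomial
\[
y\mapsto\sum_{i=0}^K\int_{\Delta_i}\nabla^iF(s_0y_0+\dots+s_iy_i)[y-y_0,\dots,y-y_{i-1}]\,ds
\]
has the same derivatives as $F$ up to order $m$ at every point that occurs at least $m+1$ times among the $y_l$.
\end{enumerate}
\end{thm}
\begin{proof}
See \cite[Chapters 1 and 2]{MR}, \cite[Section 8.1]{BCR} and \cite{kergin,micchelli}, respectively.
\end{proof}

By (a) and compactness of the unit sphere of $\W_m$, there is $c_m>0$ with
\begin{equation}\label{eq:mult}
\|PQ\|\ge c_m\|P\|\,\|Q\|\qquad(P,Q\in\W_m).
\end{equation}
Choose $m'$ with $2d_{m'}>d_{m+m'}$. Counting dimensions and using \eqref{eq:mult}, we find for all $P,Q\in\W_m$ of norm one two operators $P',Q'\in\W_{m'}$ with
\begin{equation}\label{eq:ore}
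P'P=Q'Q,\qquad\|P'\|=1,\qquad\|Q'\|\le C_m.
\end{equation}

For $Ax=Mx+v$ invertible put $T_Au:=|\det M|^{1/p}\,u\circ A$. These operators form a group of isometries of $L_p$, with the topology of the affine group. They act strongly continuously on Sobolev spaces with polynomial weights, and
\begin{equation}\label{eq:conj}
T_A\,x\,T_A^{-1}=Mx+v,\qquad T_A\nabla T_A^{-1}=M^{-T}\nabla .
\end{equation}
In particular, conjugation by $T_A$ preserves each $\W_m$. We write $T_{A_\nu}\to\infty$ if
\[
R(A_\nu):=\|M_\nu\|+\|M_\nu^{-1}\|+|v_\nu|\to\infty,
\]
that is, if $A_\nu$ leaves every compact subset of the group.

We shall compute modulo the set
\[
\Z:=\{u\in\mathcal D'(\R^n):\ Qu=0\text{ for some }Q\in\W\setminus\{0\}\}.
\]
By \eqref{eq:ore} it is a $\W$-module, and $Qu\in\Z$ with $Q\neq0$ implies $u\in\Z$. We also need a version for sequences. Call $(L_\nu)$ \emph{admissible} if all $L_\nu$ lie in one $\W_m$ and have norm one. A sequence of distributions $(u_\nu)$ is \emph{negligible} if $L_\nu u_\nu\to0$ in $\mathcal D'$ for some admissible $(L_\nu)$. It is \emph{annihilated} if one can achieve $L_\nu u_\nu=0$.

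\begin{lem}\label{lem:neg}
Let $(P_\nu)$ be a sequence in some $\W_m$.
\begin{enumerate}[(a)]
\item The sum of two negligible (annihilated) sequences is negligible (annihilated).
\item If $(u_\nu)$ is negligible and $(P_\nu)$ is bounded, then $(P_\nu u_\nu)$ is negligible. If $(P_\nu)$ is admissible and $(P_\nu u_\nu)$ is negligible, then $(u_\nu)$ is negligible.
\item If $(u_\nu)$ is annihilated, then so is $(P_\nu T_{A_\nu}u_\nu)$, for arbitrary $P_\nu\in\W_m$ and $A_\nu$.
\item If $(u_\nu)$ is negligible and $u_\nu\to u$ in $\mathcal D'$, then $u\in\Z$.
\end{enumerate}
\end{lem}
\begin{proof}
A bounded sequence in $\W_m$ maps null sequences of $\mathcal D'$ to null sequences. We omit the index $\nu$.

For (a), let $Pu\to0$ and $Qv\to0$ with $P,Q$ admissible. By \eqref{eq:ore}, $P'P(u+v)=P'Pu+Q'Qv\to0$, and $\|P'P\|$ is bounded below by \eqref{eq:mult}. The annihilated case is the same.

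For the first claim of (b) we may assume $\|P\|=1$. If $Qu\to0$, then $P'(Pu)=Q'Qu\to0$. The second claim follows from \eqref{eq:mult}.

For (c), if $Qu=0$, then $T_AQT_A^{-1}$ annihilates $T_Au$. Annihilators may be rescaled freely, so the factor $P$ is handled as in (b).

For (d), pass to a subsequence along which the admissible operators converge.
\end{proof}

The next lemma says that a regular function becomes negligible when it is moved far away in the affine group.

\begin{lem}\label{lem:far}
Suppose that $L_\nu u_\nu=g_\nu+H_\nu$, where $L_\nu\in\W_m$ has norm one, $(g_\nu)$ is bounded in $X^{3m+1}$, and $(H_\nu)$ is annihilated. If $T_\nu=T_{A_\nu}\to\infty$, then $(T_\nu u_\nu)$ is negligible.
\end{lem}
\begin{proof}
Omit the index $\nu$ and put $R=R(A)$. Conjugation by $T^{-1}$ sends $x$ to $M^{-1}(x-v)$ and $\nabla$ to $M^T\nabla$, so its norm on $\W_m$ is at most $CR^{3m}$. Hence $\|TLT^{-1}\|\ge cR^{-3m}$. By \eqref{eq:conj}, one of the operators $Y\in\{x_1,\dots,x_n,\partial_1,\dots,\partial_n\}$ satisfies $\|TYT^{-1}\|\ge cR$. By \eqref{eq:mult},
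\[
P:=TY^{3m+1}LT^{-1}\in\W_{4m+1}\qquad\text{satisfies}\qquad\|P\|\ge c'R\to\infty .
\]
Now $PTu=TY^{3m+1}g+TY^{3m+1}H$. After division by $\|P\|$, the first term tends to zero in $L_p$ and the second is annihilated. Lemma \ref{lem:neg} finishes the proof.
\end{proof}

We turn to neurons that collide. For an affine map $a:\R^n\to\R^n$ whose coefficient vector has small norm $|a|$, put $S_au(x):=u(x+a(x))$. Let $K:=N(m+1)-1$ and consider operators
\begin{equation}\label{eq:B}
B=\sum_{j=1}^NS_{a_j}Q_j,\qquad Q_j\in\W_m .
\end{equation}
We write $|a|:=\max_j|a_j|$. The \emph{Taylor part} of $B$ is
\[
\tau(B):=\sum_{|\beta|\le K}b_\beta(x)\partial^\beta,\qquad b_\beta(x):=\frac1{\beta!}\,B\big[(\cdot-x)^\beta\big](x).
\]
Here $b_\beta$ is a polynomial of degree at most $m+|\beta|$, so $\tau(B)\in\W_{K+m}$.

\begin{lem}\label{lem:taylor}
For $u\in X^{l+K+m}$ we have, uniformly in $Q_1,\dots,Q_N$,
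\[
\|Bu-\tau(B)u\|_{X^l}\le o(1)\,\|\tau(B)\|\qquad\text{as }|a|\to0 .
\]
For a polynomial $u$, a point $x$ and small $|a|$ we have $|Bu(x)-\tau(B)u(x)|\le C_{u,x}|a|\,\|\tau(B)\|$.
\end{lem}
\begin{proof}
List each of $a_1,\dots,a_N$ exactly $m+1$ times, as $\tilde a_0,\dots,\tilde a_K$. Let $u$ be smooth and fix $x$. The number $Bu(x)$ depends only on the derivatives of $F(y)=u(x+y)$ of order at most $m$ at the points $a_j(x)$. We may therefore replace $F$ by its Kergin interpolant at $\tilde a_0(x),\dots,\tilde a_K(x)$. Writing this polynomial as $\sum_{|\beta|\le K}D_\beta u(x)\,y^\beta/\beta!$, we get
\[
Bu-\tau(B)u=\sum_{|\beta|\le K}b_\beta\,(D_\beta u-\partial^\beta u).
\]
By Theorem \ref{thm:tools}(c), $D_\beta u$ is an average of functions $S_b\partial^\beta u$, where $b$ is a convex combination of the $a_j$, plus finitely many further terms. Each further term is, up to a constant, an average of functions $S_b\partial^\gamma u$ with $|\beta|<|\gamma|\le K$, multiplied by $|\gamma|-|\beta|$ components of the vectors $a_j(x)$. After multiplication by $b_\beta$, only derivatives of order at most $K$ and polynomial factors of degree at most $K+m$ occur. The identity thus extends by density to $X^{l+K+m}$. The coefficients of $b_\beta$ are bounded by $\|\tau(B)\|$, so the first claim follows from the strong continuity of $b\mapsto S_b$. The second is immediate from the same formula.
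\end{proof}

We now come to the main step. Fix
\begin{equation}\label{eq:m}
m:=nN^2(N-1),\qquad K:=N(m+1)-1 .
\end{equation}
Let $I\subseteq\W^N$ be a left submodule that is \emph{saturated}, meaning that $Q\rho\in I$ with $Q\in\W\setminus\{0\}$ and $\rho\in\W^N$ implies $\rho\in I$. In the application, $I$ collects the equations satisfied by the colliding neurons. Consider the row of operators $y=(\lambda_1S_{a_1},\dots,\lambda_NS_{a_N})$. A \emph{reduction} of $y$ is a row
\[
B=Ly-\sum_{j=1}^NS_{a_j}\rho_j\qquad\text{with}\quad L\in\W_m,\quad\|L\|=1,\quad\rho_j\in I\cap\W_m^N .
\]
Since $LS_a=S_a(S_a^{-1}LS_a)$, its entries have the form \eqref{eq:B}. We define $\tau(B)\in\W_{K+m}^N$ entry by entry.

\begin{lem}\label{lem:key}
There is $\delta>0$ such that for all $\lambda\in\R^N$ and $|a|<\delta$ the row $y$ has a reduction $B$ with
\begin{equation}\label{eq:key}
\dist\big(\tau(B),\,I\cap\W^N_{K+m}\big)\ge\delta\,\|\tau(B)\| .
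\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: passage to an arc.} By homogeneity we may assume $|\lambda|\le1$. The vector $\tau(B)$ depends polynomially on $\lambda,a,L,\rho_j$, and the two intersections with $I$ are fixed finite-dimensional spaces. Hence the set of triples $(\delta,\lambda,a)$ with small $\delta>0$, $|\lambda|\le1$ and $|a|<\delta$ for which no reduction satisfies \eqref{eq:key} is semialgebraic. Suppose the lemma fails. Curve selection gives an analytic arc $(\delta(t),\lambda(t),a(t))$ that lies in this set for small $t>0$ and has $\delta(0)=0$, $a(0)=0$.

Taylor's formula expands $S_j:=S_{a_j(t)}$ as a formal series in $1+t\W[[t]]$. Applied to a polynomial, this series gives the true Taylor expansion in $t$. Since $\W$ acts faithfully on polynomials, identities between operators carry over to their formal series.

Write $y=\sum_ey_et^e$ with $y_e\in\W^N$. Let $e^*$ be the first index with $y_{e^*}\notin I$, or $e^*=\infty$ if there is none. Let $V\subseteq\F^N$ be the left $\F$-span of the $y_e$ with $e<e^*$, and let $r:=\dim_\F V\le N$. As $I$ is saturated, Theorem \ref{thm:tools}(a) gives $V\cap\W^N\subseteq I$.

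\emph{Step 2: $V$ has many elements of low degree.} The coefficients $y_e$ may have arbitrarily high degree. We claim that nevertheless
\begin{equation}\label{eq:dim}
\dim_\R(V\cap\W_m^N)\ge\sum_{l=0}^{r-1}d_{m-l}.
\end{equation}
Let $e_1<\dots<e_r$ be the indices $e<e^*$ for which $y_e$ is not in the $\F$-span of its predecessors. Then
\[
y=\sum_{i=1}^r\phi_i\,y_{e_i}+O(t^{e^*}),\qquad\phi_i\in t^{e_i}+t^{e_i+1}\F[[t]],
\]
with no remainder if $e^*=\infty$. Put $\vartheta=t\,d/dt$. Take Laurent series $Z_l\in\W_{m-l}((t))$, $0\le l<r$, not all zero, and consider
\[
z:=\sum_{l=0}^{r-1}Z_l\,\vartheta^ly .
\]
Let $s$ be the least order in $t$ of the $Z_l$, and let $Z_{l,s}$ be their coefficients of $t^s$. The coefficient of $t^{s+e_i}$ in $\sum_lZ_l\vartheta^l\phi_i$ is $\sum_le_i^{\,l}Z_{l,s}$. The Vandermonde matrix $(e_i^{\,l})$ is invertible, so this is nonzero for some $i$. The $y_{e_i}$ are independent over $\F$, and the remainder contributes only $O(t^{s+e^*})$. Hence $z\ne0$, its order is at most $s+e_r<s+e^*$, and its leading coefficient lies in $V$.

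On the other hand, the chain rule gives $\vartheta S_j=Y_jS_j$ with $Y_j\in\W_1[[t]]$. By induction, $\vartheta^l(\lambda_jS_j)\in\W_l[[t]]\,S_j$. So the entries of $z$ are $\tilde z_jS_j$ for some $\tilde z\in\W_m^N((t))$. Since $S_j=1+O(t)$, the series $\tilde z$ and $z$ have the same leading coefficient. The map $(Z_l)\mapsto\tilde z$ is $\R((t))$-linear and injective, so its image $\mathcal V$ has dimension $q=\sum_{l<r}d_{m-l}$. The module $\mathcal V\cap\W_m^N[[t]]$ is a direct summand of $\W_m^N[[t]]$ of rank $q$, because the quotient is torsion-free over $\R[[t]]$. The constant terms of a basis are therefore $q$ independent elements of $V\cap\W^N_m$. This proves \eqref{eq:dim}.

\emph{Step 3: elimination.} Choose $J\subseteq\{1,\dots,N\}$ with $|J|=r$ such that the coordinate projection $\pr:V\to\F^J$ is bijective. Put $E:=\pr(V\cap\W_m^N)\subseteq\W_m^J$. The sequence $(d_l)$ is convex and $d_{m-1}/d_m=m^2/(m+n)^2$, so
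\[
d_m-d_{m-l}\le\frac{2nl}{m+n}\,d_m\qquad(0\le l\le m).
\]
By \eqref{eq:dim}, the codimension of $E$ in $\W_m^J$ is at most $r(r-1)n\,d_m/(m+n)$. With $\mathbf e_j$ denoting the unit rows, we ask for $L\in\W_m$ such that
\[
(S_j^{-1}LS_j)\,\mathbf e_j\in E\qquad\text{for all }j\in J .
\]
These are at most $r^2(r-1)n\,d_m/(m+n)<d_m$ homogeneous linear equations, by \eqref{eq:m}, and their coefficients are analytic in $t$. So there is a nonzero analytic solution $L(t)$ near $t=0$. After dividing by a power of $t$ and then by the norm, we have $\|L(t)\|=1$.

For $j\in J$ let $\rho_j(t)\in V\cap\W_m^N$ be determined by $\pr\rho_j=\lambda_j(S_j^{-1}LS_j)\mathbf e_j$. For $j\notin J$ put $\rho_j=0$. This defines a reduction $B(t)$ whose entries with index in $J$ vanish. Let $\sum_eB_et^e$ be its formal series. All coefficients of $\sum_jS_j\rho_j$ lie in $V$. So for $e<e^*$ we have $B_e\in V$ and $\pr B_e=0$, whence $B_e=0$. If $e^*<\infty$, then $B_{e^*}-L(0)y_{e^*}\in V\cap\W^N\subseteq I$, and so $B_{e^*}\notin I$ by saturation.

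\emph{Step 4: conclusion.} If $\tau(B(t))$ vanishes identically, then \eqref{eq:key} holds along the arc, a contradiction. Otherwise $\tau(B(t))=t^e(P+O(t))$ with $P\neq0$. By the second part of Lemma \ref{lem:taylor}, $Pt^e$ is also the leading term of the formal series of $B$. Thus $e=e^*$ and $P=B_{e^*}\notin I$. It follows that
\[
\frac{\dist(\tau(B(t)),I\cap\W^N_{K+m})}{\|\tau(B(t))\|}
\]
has a positive limit as $t\to0$. Since $\delta(t)\to0$, \eqref{eq:key} holds for small $t>0$, again a contradiction.
\end{proof}

The degree $m$ does not depend on $I$, and this is what makes our bound uniform in $f$. We record the consequence for one cluster of neurons.

\begin{lem}\label{lem:cluster}
Let $f_1,\dots,f_N\in X^k$ with $k\ge2nN^4$, and let $u_\nu=\sum_{j=1}^N\lambda_{j,\nu}S_{a_{j,\nu}}f_j$ with $a_{j,\nu}\to0$. Along a subsequence,
\begin{equation}\label{eq:cluster}
L_\nu u_\nu=\kappa_\nu g_\nu+H_\nu,
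\end{equation}
where $L_\nu\in\W_m$ has norm one, $\kappa_\nu\ge0$, $(H_\nu)$ is annihilated, and $g_\nu$ converges in $X^{3m+1}$ to some $g\in\sum_j\W f_j$. Moreover, either all $\kappa_\nu$ vanish or $g\notin\Z$.
\end{lem}
\begin{proof}
For a row $\rho$ of operators write $\rho\cdot\mathbf f$ for the sum of its entries applied to $f_1,\dots,f_N$. The module $I:=\{\rho\in\W^N:\rho\cdot\mathbf f\in\Z\}$ is saturated. For large $\nu$ take the reduction $B_\nu$ from Lemma \ref{lem:key}. Then
\[
L_\nu u_\nu=B_\nu\cdot\mathbf f+H_\nu,\qquad H_\nu:=\sum_jS_{a_{j,\nu}}(\rho_{j,\nu}\cdot\mathbf f).
\]
The functions $\rho_{j,\nu}\cdot\mathbf f$ lie in a fixed finite-dimensional subspace of $\Z$, so $(H_\nu)$ is annihilated by Lemma \ref{lem:neg}(a) and (c).

Lemma \ref{lem:taylor} applies to the $f_j$ with $l=3m+1$, because
\[
l+K+m=(N+4)m+N\le n(N^4+3N^3-4N^2+N)\le2nN^4 .
\]
Put $\kappa_\nu:=\|\tau(B_\nu)\|$. If $\kappa_\nu=0$ along a subsequence, then $B_\nu\cdot\mathbf f=0$ there, and we take $g_\nu=0$. Otherwise $\tau(B_\nu)/\kappa_\nu\to P$ along a subsequence, and $P\notin I$ by \eqref{eq:key}. Then $g_\nu:=B_\nu\cdot\mathbf f/\kappa_\nu$ converges in $X^{3m+1}$ to $g=P\cdot\mathbf f\notin\Z$.
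\end{proof}

It remains to show that different clusters cannot cancel one another.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h_\nu=\sum_{j=1}^N\lambda_{j,\nu}T_{j,\nu}f\to h$ in $L_p$, and put $T_{0,\nu}:=\mathrm{Id}$. We pass to subsequences freely. We may assume that each sequence $T_{i,\nu}^{-1}T_{j,\nu}$, $0\le i,j\le N$, either converges in the group or tends to infinity. Convergence defines an equivalence relation on $\{0,\dots,N\}$. For each class $\Gamma$ put $U_{\Gamma,\nu}:=T_{\min\Gamma,\nu}$, and for $j\in\Gamma\setminus\{0\}$ let $T_j$ be the limit of $U_{\Gamma,\nu}^{-1}T_{j,\nu}$. Then
\[
h_\nu=\sum_\Gamma U_{\Gamma,\nu}u_{\Gamma,\nu},\qquad u_{\Gamma,\nu}=\sum_{j\in\Gamma\setminus\{0\}}\lambda'_{j,\nu}S_{a_{j,\nu}}(T_jf),\qquad a_{j,\nu}\to0 .
\]
Apply Lemma \ref{lem:cluster} to each class, adding zero terms if necessary, and give the objects in \eqref{eq:cluster} the index $\Gamma$.

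We claim that all sequences $(\kappa_{\Gamma,\nu})$ are bounded. If not, we may assume that for one class $\Gamma'$ the numbers $\kappa_\nu:=\kappa_{\Gamma',\nu}=\max_\Gamma\kappa_{\Gamma,\nu}$ tend to infinity. In the identity
\[
\kappa_\nu^{-1}u_{\Gamma',\nu}=\kappa_\nu^{-1}U_{\Gamma',\nu}^{-1}h_\nu-\sum_{\Gamma\ne\Gamma'}U_{\Gamma',\nu}^{-1}U_{\Gamma,\nu}\big(\kappa_\nu^{-1}u_{\Gamma,\nu}\big)
\]
the first term on the right tends to zero in $L_p$. The other terms are negligible by \eqref{eq:cluster} and Lemma \ref{lem:far}. By Lemma \ref{lem:neg}, the sequence
\[
g_{\Gamma',\nu}=\kappa_\nu^{-1}(L_{\Gamma',\nu}u_{\Gamma',\nu}-H_{\Gamma',\nu})
\]
is negligible as well, and its limit lies in $\Z$. This contradicts Lemma \ref{lem:cluster} and proves the claim.

Let $\Gamma_0$ be the class of $0$. Lemma \ref{lem:far} now shows that $(U_{\Gamma,\nu}u_{\Gamma,\nu})$ is negligible for every $\Gamma\ne\Gamma_0$. Hence $(h_\nu-u_{\Gamma_0,\nu})$ is negligible, and so is $(L_{\Gamma_0,\nu}h_\nu-\kappa_{\Gamma_0,\nu}g_{\Gamma_0,\nu})$. Passing to the limit, we obtain $L\ne0$ and $g$ with
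\begin{equation}\label{eq:limit}
Lh-g\in\Z,\qquad g=\sum_{j=1}^NP_j(f\circ A_j)\in X^{3m+1},\qquad L,P_j\in\W .
\end{equation}
Applying an annihilator of $Lh-g$ gives \eqref{eq:main}.

Finally, we show that the solutions $h\in L_p$ of all equations \eqref{eq:main} form a meagre set. By Baire's theorem, the closed set $\overline{\Sigma_N(f)}$ then has empty interior. For fixed $l$, the parameters $s=(Q,Q_j,A_j)$ with $Q,Q_j\in\W_l$ and $Q\neq0$ range over an open subset of some $\R^d$. A nonzero differential operator has infinite rank on $C_c^\infty$. So every parameter is the centre of a compact ball $\Omega$ of parameters for which there are $\varphi_0,\dots,\varphi_d,\psi_0,\dots,\psi_d\in C_c^\infty$ making the matrix $(\langle Q\varphi_i,\psi_{i'}\rangle)$ invertible for all $s\in\Omega$.

The set $E_\Omega$ of those $h$ that solve \eqref{eq:main} for some $s\in\Omega$ is closed. Fix any $h\in L_p$. If $h+\sum_iz_i\varphi_i$ solves \eqref{eq:main} with parameter $s\in\Omega$, then testing against the $\psi_{i'}$ expresses $z\in\R^{d+1}$ as a smooth function of $s$. The set of such $z$ has measure zero, so $E_\Omega$ has empty interior. Countably many balls $\Omega$ cover all parameters for all $l$, which completes the proof.
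\end{proof}

\section{Application to neural networks}

From now on $n=1$.

\begin{proof}[Proof of Theorem \ref{thm:NN}]
Nowhere density is the case $n=1$ of Theorem \ref{thm:main}, and the bounds on $w(f)$ follow. Let $h\in\overline{\Sigma_N(f)}$ and use \eqref{eq:limit}. An element of $\Z$ is smooth outside the finitely many zeros of the leading coefficient of an annihilator, and $g\in X^1(\R)$ is continuous. So $Lh$ is continuous outside a finite set. Remove also the zeros of the leading coefficient of $L$. On each remaining interval, $h$ solves a regular linear differential equation with continuous right-hand side, and is therefore continuous.
\end{proof}

The examples rest on the following category argument.

\begin{lem}\label{lem:baire}
Let $Y$ be a Fr\'echet space and $\eta\mapsto f_\eta$ a continuous map from $Y$ to $L_p(\R)$. Let $G$ be convolution with a nonzero compactly supported distribution. Suppose that for every $\eta_0$ in a dense subset of $Y$ and every $u\in C_c^\infty(\R)$ there are $\eta_t\to\eta_0$ with $\dist(Gu,\Sigma_N(f_{\eta_t}))\to0$ as $t\to0^+$. Then $w(f_\eta)\le N$ for a dense set of $\eta\in Y$.
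\end{lem}
\begin{proof}
First, $G(C_c^\infty)$ is dense in $L_p$. Indeed, if $g\in L_{p'}$ annihilates it, then $\hat g$ is supported in the discrete set of real zeros of a nonzero entire function. For $\hat\chi\in C_c^\infty$ the function $g*\chi\in L_{p'}$ is then an exponential polynomial, hence zero, so $g=0$.

Each set $\{\eta:\dist(Gu,\Sigma_N(f_\eta))<1/i\}$ is open, since a network with fixed parameters depends continuously on the activation. It is dense by hypothesis. Intersect these sets over all $i\ge1$ and over countably many $u$ for which the $Gu$ are dense.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Write $\Delta u:=u(\cdot+1)-u$, and let $Y^k$ be the closure of $C_c^\infty(-2,2)$ in $W^{k,p}(\R)$.

\emph{(i), the bound $k+2$.} For $f_0\in C_c^\infty(-2,2)$ and $u\in C_c^\infty(\R)$ put $\mu=t^{k+1/2-1/p}$ and $f_t=f_0+\mu\,u(\cdot/t)$. Then $f_t\to f_0$ in $Y^k$. Since $\|\Delta^{k+1}[f_0(t\,\cdot)]\|_p=O(t^{k+1-1/p})$, the network $\mu^{-1}\Delta^{k+1}[f_t(t\,\cdot)]\in\Sigma_{k+2}(f_t)$ tends to $\Delta^{k+1}u$ in $L_p$. By Lemma \ref{lem:baire}, $w(f)\le k+2$ on a dense subset of $Y^k$.

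\emph{(i), the bound $\lfloor k/2\rfloor+41$.} We may assume $k\ge3$. Let $Y$ be the space of odd functions in $Y^{k+1}$. For $\eta\in Y$ put
\[
\psi:=(1+x)\eta,\qquad f=f_\eta:=\psi+\psi'\in Y^k .
\]
We first show that $\psi$ is cheap to compute from $f$. The even and odd parts of $f$ are $f_e=x\eta+\eta'$ and $f_o=2\eta+x\eta'$. Hence $f_e'-f_o=\eta''-\eta$ and $f_o''=(x\partial+4)\eta''$, which gives
\[
2\eta=f_o''-f_o-(x\partial+4)(f_e'-f_o),\qquad\psi=\eta+f_e-\eta' .
\]
So $\psi$ is a linear combination of the operators $x^i\partial^j$, $i\le j\le3$, applied to $f(x)$ and to $f(-x)$. Now $x^if^{(j)}(x)$ is the derivative $\partial_a^i\partial_b^{j-i}f(x+ax+b)$ at $a=b=0$. All these derivatives are $L_p$-limits of difference quotients on the ten points $(a,b)=\varepsilon(i',j')$ with integers $i',j'\ge0$, $i'+j'\le3$. The same applies to $f(-x)$. Therefore $\psi\in\overline{\Sigma_{20}(f)}$.

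Let $s_i$ and $\omega_i$ be the nodes and weights of Gaussian quadrature on $[0,1]$ with $q=\lfloor k/2\rfloor+1$ nodes. It is exact for polynomials of degree at most $k$. The function
\[
G_t\psi(x):=e^t\psi(x+t)-\psi(x)-t\sum_{i=1}^q\omega_ie^{ts_i}(\psi+\psi')(x+ts_i)
\]
lies in $\overline{\Sigma_{q+40}(f)}$. It is the quadrature error for $\int_0^te^y(\psi+\psi')(x+y)\,dy$, so $\|G_t\psi\|_p=O(t^{k+2})$ whenever $\psi\in C_c^\infty$.

For an odd $\eta_0\in C_c^\infty(-2,2)$ and $u\in C_c^\infty(\R)$ put $\mu=t^{k+3/2-1/p}$ and
\[
\eta_t(x):=\eta_0(x)+\mu\Big[u\Big(\frac{x-1}t\Big)-u\Big(-\frac{x+1}t\Big)\Big].
\]
Then $\eta_t\to\eta_0$ in $Y$. Let $\psi_t=(1+x)\eta_t$. The factor $1+x$ suppresses the mirror copy of $u$ near $x=-1$, so that
\[
v_t(y):=\mu^{-1}(\psi_t-\psi_0)(1+ty)=(2+ty)u(y)-(2+ty)u(-y-2/t)
\]
tends to $2u$ in $W^{1,p}$. Moreover,
\[
\mu^{-1}(G_t\psi_t)(1+ty)=e^tv_t(y+1)-v_t(y)-\sum_i\omega_ie^{ts_i}(tv_t+v_t')(y+s_i)+\mu^{-1}(G_t\psi_0)(1+ty),
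\]
and the last term has $L_p$-norm $O(t^{1/2})$. So the left side, which lies in $\overline{\Sigma_{q+40}(f_{\eta_t})}$, tends to
\[
Gu:=2\Big(\Delta u-\sum_i\omega_iu'(\cdot+s_i)\Big).
\]
Lemma \ref{lem:baire} applies with $N=q+40$.

\emph{(ii).} Let $Y=\bigcap_kW^{k,p}(\R)$. For $f_0,u\in C_c^\infty(\R)$ put $f_t=f_0+t^{1/2}u(\cdot-1/t)$, so that $f_t\to f_0$ in $Y$. Since $\|f_0((1+t)\,\cdot)-f_0\|_p=O(t)$, the two-neuron network
\[
t^{-1/2}\big[f_t((1+t)(x+1/t))-f_t(x+1/t)\big]
\]
equals $u(x+1+tx)-u(x)$ up to an error $O(t^{1/2})$ in $L_p$. It tends to $\Delta u$, and Lemma \ref{lem:baire} applies with $N=2$.

\emph{(iii).} Let $O_N$ be the set of $f\in L_p$ with $\sup_{h\in\mathcal K}\dist(h,\Sigma_N(f))<\varepsilon_N$. It is open in $L_p$ because $\mathcal K$ is compact, and it contains a dense subset of $Y^{N-2}$ by the first part of (i). Starting from $f_1=0$, we can therefore choose $f_N\in C_c^\infty(-2,2)\cap O_N$ for $N\ge2$ with $\|f_N-f_{N-1}\|_{W^{N-2,p}}$ as small as we like. Make this norm at most $2^{-N}$, and so small that all later terms stay in a closed $L_p$-ball about $f_N$ contained in $O_N$. The limit is smooth, is supported in $[-2,2]$, and lies in every $O_N$.
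\end{proof}

\begin{rem}
Many common activations are not in $L_p(\R)$, although some of their networks are. The lower bound covers them too. Let $f=f_0+z$ with $f_0\in X^k(\R)$, $k\ge2N^4$, and a locally integrable $z\in\Z$. The contribution of $z$ to any sequence of networks with $N$ neurons is annihilated, and it stays so under all operations in the proof of Theorem \ref{thm:main}, by Lemma \ref{lem:neg}(c). That proof therefore gives \eqref{eq:limit} with $f_0$ in place of $f$, and $\Sigma_N(f)\cap L_p(\R)$ is nowhere dense in $L_p(\R)$.

For example, $x\partial^2$ annihilates the ReLU. The Gaussian distribution function $\Phi$ is annihilated by $(\partial+x)\partial$, and every smooth sigmoid whose derivative is a Schwartz function differs from some $a+b\Phi$ by a Schwartz function. None of these activations is universal in $L_p(\R)$ with a bounded number of neurons.
\end{rem}

\end{document}
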